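# Tolerant testing of stabilizer states with a quadratic gap via cliques of Bell samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that $\tilde O(\epsilon_1^{-2})$ Bell samples distinguish stabilizer fidelity at least $\epsilon_1$ from stabilizer fidelity at most $\epsilon_1^2/2$. The tester of Bao, van Dordrecht & Helsen needs a gap of degree $672$ and $O(\epsilon_1^{-12})$ rounds. Both of our exponents are optimal among all non-adaptive two-copy testers whose number of rounds is independent of the number of qubits. The analysis replaces additive combinatorics with a conditional uncertainty relation and a container argument.

## 1 Introduction

The stabilizer fidelity of an $n$-qubit state $\rho$ is $\mathcal F_S(\rho)=\max_{|S\rangle\in\mathrm{STAB}_n}\langle S|\rho|S\rangle$. Fix $0<\epsilon_2<\epsilon_1\le1$. A tolerant tester receives copies of $\rho$ and must decide, with probability at least $2/3$, whether (1) $\mathcal F_S(\rho)\ge\epsilon_1$ or (2) $\mathcal F_S(\rho)\le\epsilon_2$.

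The Bell difference test of [GNW] does this for pure states when $\epsilon_1=1$, with a number of copies independent of $n$. It was extended to $\epsilon_2<(4\epsilon_1^6-1)/3$ in [GIKL]. Building on [AD], Bao, van Dordrecht & Helsen [BvDH] proved that $O(\epsilon_1^{-12})$ rounds suffice when $\epsilon_2\le C'\epsilon_1^{672}$. Polynomial gaps were also obtained in [ABD, MT], and for mixed states in [IL]. These results rest on the polynomial Freiman–Ruzsa theorem [GGMT]; see the recent survey [BCDG]. Learning algorithms [CGYZ, ADGG, BEG+] also give testers, but their number of copies grows with $n$.

In this paper we find the best degree and the best sample complexity that Bell sampling can achieve. A *Bell sample* is the outcome of measuring $\rho\otimes\rho$ in the Bell basis. A round of the Bell difference test contains two of these, and its accept bit can be simulated with a third. With logarithms in base $2$, put
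$$\ell=\log\frac2{\epsilon_1},\qquad M=\frac1{\epsilon_1^2}\left(\ell+\frac{\ell^2}{\log(\epsilon_1^2/\epsilon_2)}\right).$$

**Theorem 1.** *Let $\rho$ be a pure or mixed state.*

*(a) If $\epsilon_2\le\epsilon_1^2/2$, then $O(M)$ Bell samples distinguish case (1) from case (2).*

*(b) If $\epsilon_2\le(1-\eta)\epsilon_1^2$ with $0<\eta\le\frac12$, then $O\big(\eta^{-2}\epsilon_1^{-2}\,\ell\log\frac{2}{\eta\epsilon_1}\big)$ Bell samples do so.*

The matching lower bounds hold in a wider model. A *non-adaptive two-copy tester with $m$ rounds* chooses $m$ arbitrary POVMs on two copies, possibly at random, before seeing any outcome. It applies each to a fresh pair and decides from the outcomes.

**Theorem 2.** *Suppose that a non-adaptive two-copy tester with $m=m(\epsilon_1,\epsilon_2)$ rounds exists for every $n$.*

*(a) Then $\epsilon_2<8\epsilon_1^2$. If the tester is only required to work on pure states, then $\epsilon_2=O(\epsilon_1^2\ell^4)$.*

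*(b) If $\epsilon_2\le\epsilon_1^2/2$, then $m=\Omega(M)$. If the tester is only required to work on pure states, then $m=\Omega(\epsilon_1^{-2}\ell)$.*

So the optimal degree is $2$. For any fixed degree above $2$, the sample complexity is $\Theta(\epsilon_1^{-2}\log(1/\epsilon_1))$ as $\epsilon_1\to0$, for pure and mixed inputs alike.

The classical post-processing in Theorem 1(a) is linear in $n$ but quasi-polynomial in $1/\epsilon_1$. Under the planted clique conjecture, polynomial-time post-processing needs $\epsilon_1^{-4+o(1)}$ Bell samples (Corollary 11). The appendix attains this number of samples, with a larger gap.

**Theorem 3.** *If the Bell difference test accepts a pure state $\psi$ with probability $(1+\gamma)/2$, then $\mathcal F_S(\psi)\ge\gamma^{13}$. If $\epsilon_2\le2^{-13}\epsilon_1^{78}$, then pure states can be tested with $O(\epsilon_1^{-4})$ Bell samples in time $n\cdot\mathrm{poly}(1/\epsilon_1)$.*

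The corresponding inequality in [BvDH] is $\mathcal F_S\ge C\gamma^{112}$. We do not claim that $13$ is optimal. Theorem 2 says nothing about adaptive testers or joint measurements on more copies.

**Remark:** Cliques among Bell difference samples were used in [GIKL] to learn a nearby stabilizer state, with a number of samples linear in $n$. The fact that Weyl operators of large expectation commute is central to [GNW], and applying it after repeated conditioning is close in spirit to stabilizer bootstrapping [CGYZ]. Containers go back to Kleitman & Winston [KW], and Blais & Seth [BS] used them to test for cliques in dense graphs. The Clifford commutant was used for testing lower bounds in [HH]; see also [AS].

## 2 Preliminaries

This section fixes notation and collects standard facts about Bell sampling.

### 2.1 Weyl operators

For $x=(x_1,x_2)\in\mathbb F_2^{2n}$ let $W_x=i^{x_1\cdot x_2}X^{x_1}Z^{x_2}$ and $Q(x)=x_1\cdot x_2\bmod2$. With $[x,y]$ the symplectic inner product,
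$$W_xW_y=(-1)^{[x,y]}W_yW_x,\qquad W_x^{\mathsf T}=(-1)^{Q(x)}W_x,\qquad Q(x+y)=Q(x)+Q(y)+[x,y].$$
A subspace $T$ is *isotropic* if $T\subseteq T^\perp$ and *Lagrangian* if $T=T^\perp$. Note that $Q$ is linear on isotropic subspaces. We write $c(x)=\mathrm{Tr}(\rho W_x)$.

### 2.2 Bell sampling

The Bell basis consists of the vectors $(W_x\otimes\mathbb 1)|\Phi\rangle$, where $|\Phi\rangle=2^{-n/2}\sum_z|z,z\rangle$. The vector labelled $x$ is an eigenvector of $W_y\otimes W_y$ with eigenvalue $(-1)^{[x,y]+Q(y)}$. Hence the distribution $b=b_\rho$ of a Bell sample [M, GNW] is determined by
$$\mathbb E_{x\sim b}(-1)^{[x,y]}=(-1)^{Q(y)}c(y)^2.\tag{1}$$
For a pure state, $b(x)=2^{-n}|\langle\psi|W_x|\bar\psi\rangle|^2\le2^{-n}$, and this vanishes unless $Q(x)=0$.

### 2.3 Collision probabilities

Let $T$ be isotropic, let $\Pi_j$ be the joint eigenprojectors of $\{W_t\}_{t\in T}$, and put $\rho_j=\Pi_j\rho\Pi_j$. Orthogonality of characters gives $\mathbb E_{t\in T}W_t\otimes W_t=\sum_j\Pi_j\otimes\Pi_j$. Multiplying by $W_y\otimes W_y$ and taking the expectation in $\rho\otimes\rho$ gives
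$$\mathbb E_{t\in T}\,c(y+t)^2=\sum_j\mathrm{Tr}(\rho_jW_y)^2\qquad(y\in T^\perp).\tag{2}$$
Let $A_T=\{x:[x,t]=Q(t)\text{ for all }t\in T\}$, which is a coset of $T^\perp$. By (1) and (2),
$$\pi(T):=b(A_T)=\mathbb E_{t\in T}\,c(t)^2=\sum_j(\mathrm{Tr}\rho_j)^2.$$
Let $\Lambda(\rho)$ be the maximum of $\pi(L)$ over Lagrangian subspaces $L$.

**Fact 4** (cf. [GNW, GIKL]). *We have $\mathcal F_S(\rho)^2\le\Lambda(\rho)\le\mathcal F_S(\rho)$. Every coset of a Lagrangian subspace has $b$-measure at most $\Lambda(\rho)$.*

*Proof.* For Lagrangian $L$, the numbers $\mathrm{Tr}\rho_j$ are the fidelities of $\rho$ with a basis of stabilizer states, and every stabilizer state lies in such a basis. The sum of their squares lies between the square of the largest and the largest. For the second claim, (1) gives
$$b(a+L)=\mathbb E_{y\in L}\mathbb E_{x\sim b}(-1)^{[x+a,y]}\le\mathbb E_{y\in L}c(y)^2=\pi(L).\qquad\square$$

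## 3 A conditional uncertainty relation

In case (1), some set $A_L$ receives about an $\epsilon_1^2$ fraction of the samples, or more. In case (2), every $A_L$ has measure at most $\epsilon_2$. There are $2^{\Theta(n^2)}$ such sets, so a union bound would make the sample size depend on $n$. In this section we cover them by small sets that are each specified by only a few samples.

**Lemma 5** (Conditional uncertainty relation). *Let $T$ be isotropic, and let $y,y'\in T^\perp$ satisfy $[y,y']=1$. Then*
$$\pi(T+\langle y\rangle)+\pi(T+\langle y'\rangle)\le\tfrac32\pi(T).$$
*Consequently $B_T=\{y\in T^\perp:\pi(T+\langle y\rangle)>\frac34\pi(T)\}$ lies in a Lagrangian subspace.*

*Proof.* By (2),
$$\pi(T+\langle y\rangle)=\tfrac12\pi(T)+\tfrac12\sum_j\mathrm{Tr}(\rho_jW_y)^2,$$
and likewise for $y'$. For real $\alpha,\beta$ with $\alpha^2+\beta^2=1$, the operator $\alpha W_y+\beta W_{y'}$ squares to $\mathbb 1$. Therefore
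$$\mathrm{Tr}(\rho_jW_y)^2+\mathrm{Tr}(\rho_jW_{y'})^2\le(\mathrm{Tr}\rho_j)^2.$$
Summing over $j$ proves the inequality. It follows that $[y,y']=0$ for all $y,y'\in B_T$, so $B_T$ spans an isotropic subspace. $\square$

**Definition 6.** A set $\mathcal K\subseteq\mathbb F_2^{2n}$ is a *clique* if $Q$ is constant on $\mathcal K$ and $[x+a,x'+a]=0$ for all $a,x,x'\in\mathcal K$.

For Lagrangian $L$, the set $A_L$ is a clique. Indeed, it is a coset of $L$, and $Q(a+y)=Q(a)+Q(y)+[a,y]=Q(a)$ for $a\in A_L$ and $y\in L$.

**Lemma 7** (Containers). *Suppose that $\Lambda(\rho)\le\lambda\le1$, and let $s=1+\lceil\log_{4/3}(1/\lambda)\rceil$. One can assign to each $f\in(\mathbb F_2^{2n})^s$ a set $\mathcal C(f)$ with $b(\mathcal C(f))\le\lambda$, so that every nonempty clique $\mathcal K$ lies in $\mathcal C(f)$ for some $f\in\mathcal K^s$.*

*Proof.* If the entries of $f=(a,x_2,\dots,x_s)$ do not form a clique, put $\mathcal C(f)=\varnothing$. Otherwise $T=\langle x_2+a,\dots,x_s+a\rangle$ is isotropic, and we put
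$$\mathcal C(f)=\begin{cases}A_T&\text{if }\pi(T)\le\lambda,\\ a+B_T&\text{otherwise.}\end{cases}$$
By Lemma 5 and Fact 4, $b(\mathcal C(f))\le\lambda$.

Given a clique $\mathcal K$, fix $a\in\mathcal K$ and start with $T=\{0\}$. While $\pi(T)>\lambda$ and some $x\in\mathcal K$ has $x+a\notin B_T$, record $x$ and replace $T$ by $T+\langle x+a\rangle$. Throughout, $\mathcal K+a\subseteq T^\perp$, so each step multiplies $\pi(T)$ by at most $3/4$. The process therefore stops within $s-1$ steps. Let $f$ consist of $a$ and the recorded points, padded with copies of $a$.

If $\pi(T)>\lambda$ at the end, then $\mathcal K\subseteq a+B_T$ by the stopping rule. Otherwise we need $\mathcal K\subseteq A_T$. Take $x\in\mathcal K$ and a generator $t=x'+a$ of $T$. Since $Q(a+t)=Q(a)$ and $[x+a,t]=0$, we have $Q(t)=[a,t]=[x,t]$. This extends to all $t\in T$ by linearity. $\square$

## 4 A tolerant testing algorithm

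We can now prove the main theorem. The tester draws Bell samples $x_1,\dots,x_m$. Let $\omega$ be the largest size of a set $J\subseteq[m]$ for which $\{x_i:i\in J\}$ is a clique. The tester reports case (1) if $\omega\ge k$, for a threshold $k$ chosen below.

**Lemma 8.** *Let $\theta=\epsilon_1^2$, let $\epsilon_2\le\lambda\le1$, and let $s$ be as in Lemma 7. The error probability is at most $\Pr[\mathrm{Bin}(m,\theta)<k]$ in case (1), and at most $m^s\Pr[\mathrm{Bin}(m,\lambda)\ge k-s]$ in case (2).*

*Proof.* In case (1), Fact 4 gives a clique $A_L$ of measure at least $\theta$.

In case (2), $\Lambda(\rho)\le\lambda$. If $\omega\ge k$, Lemma 7 gives indices $i_1,\dots,i_s$ such that at least $k-s$ of the other samples lie in $\mathcal C(x_{i_1},\dots,x_{i_s})$. For fixed indices, the other samples are independent of this set, whose measure is at most $\lambda$. A union bound over the indices finishes the proof. $\square$

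*Proof of Theorem 1.* Let $C$ be a sufficiently large absolute constant. For (b), take
$$\lambda=(1-\eta)\theta,\qquad m=\Big\lceil C\eta^{-2}\theta^{-1}\ell\log\tfrac2{\eta\epsilon_1}\Big\rceil,\qquad k=(1-\eta/4)\theta m.$$
Then $s=O(\ell)$, so $s\le\eta\theta m/4$ and $k-s\ge(1+\eta/2)\lambda m$. By Lemma 8 and the Chernoff bounds, the two error probabilities are at most
$$e^{-\eta^2\theta m/32}\qquad\text{and}\qquad m^se^{-\eta^2\theta m/24}.$$
Since $\log m=O(\log C+\log\frac2{\eta\epsilon_1})$, both are below $1/3$.

For (a), let $K=\theta/\epsilon_2\ge2$. If $K\le256$, apply (b) with $\eta=1/2$. Otherwise put $K'=\min(K,256/\theta)$ and take
$$\lambda=\theta/K',\qquad m=\Big\lceil\frac{C\ell^2}{\theta\log K'}\Big\rceil,\qquad k=\theta m/2.$$
As $\log(256/\theta)=2\ell+6$, we have $m=O(M)$ and $\theta m\ge C\ell/8$. Again $s=O(\ell)$, so $k-s\ge\theta m/4$. The error in case (1) is at most $e^{-\theta m/8}$. In case (2) we use $\Pr[\mathrm{Bin}(m,\lambda)\ge u]\le(em\lambda/u)^u$ and $4e\le\sqrt{K'}$. The error is at most
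$$m^s(4e/K')^{\theta m/4}\le m^s(K')^{-\theta m/8}\le2^{O(\ell(\ell+\log C))-C\ell^2/8}<1/3.\qquad\square$$

Computing all $Q(x_i)$ and $[x_i,x_j]$ takes time $O(nm^2)$. In part (a), trying all sets of $\lceil k\rceil$ indices takes a further $2^{O(\ell^3)}$ steps.

## 5 Optimality of the gap and the sample complexity

In this section we prove Theorem 2. We first show that, when $m$ is independent of $n$, no non-adaptive two-copy measurement does better than Bell sampling.

### 5.1 Reduction to Bell sampling

We use Theorem 4.3 of [GNW]. Let $\Sigma_t$ be the set of $t$-dimensional subspaces $N\subseteq\mathbb F_2^t\oplus\mathbb F_2^t$ that contain the all-ones vector and satisfy $|u|\equiv|v|\pmod4$ for all $(u,v)\in N$. Here $|\cdot|$ is Hamming weight. Put
$$r_N=\sum_{(u,v)\in N}|u\rangle\langle v|,\qquad R_N=r_N^{\otimes n},$$
where each factor acts on the $t$ copies of one qubit. The theorem states that, for $n\ge t-1$, the $R_N$ form a basis of the operators commuting with $U^{\otimes t}$ for every $n$-qubit Clifford unitary $U$.

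**Lemma 9.** *Under the hypothesis of Theorem 2, for every $n_0$ there is a randomized decision rule on $m$ Bell samples that tests $n_0$-qubit states with success probability at least $0.6$. The same holds when both testers are restricted to pure states.*

*Proof.* Fix $m$ and $n_0$, put $t=2m$ and $d=2^n$, and let $n\to\infty$. Given $\rho$, define
$$\rho'=\rho\otimes|0\rangle\langle0|^{\otimes(n-n_0)},\qquad\sigma=\mathbb E_U(U\rho'U^\dagger)^{\otimes t},$$
with $U$ a uniformly random Clifford. Postselecting qubits of a stabilizer state on $|0\rangle$ leaves a subnormalized stabilizer state, so $\mathcal F_S(U\rho'U^\dagger)=\mathcal F_S(\rho)$. The given tester is thus correct on $\sigma$ with probability at least $2/3$.

Let $\mathcal B$ dephase each pair of copies in the Bell basis. This is the twirl by the operators $W_y\otimes W_y$ on each pair, so it commutes with conjugation by $U^{\otimes t}$. Hence $\mathcal B(\sigma)$ can be prepared from $m$ Bell samples of $\rho$. Our rule runs the given tester on $\mathcal B(\sigma)$.

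Let $\|X\|_*$ be the supremum of $\sum_o|\mathrm{Tr}(E_oX)|$ over POVMs $\{E_o\}$ that are products across the $m$ pairs. Since Bell sampling is one of them, $\|\mathcal B(X)\|_*\le\|\mathcal B(X)\|_1\le\|X\|_*$. It suffices to show that $\|\sigma-\mathcal B(\sigma)\|_*\to0$, uniformly in $\rho$.

Write $\sigma=d^{-t}\sum_Na_NR_N$. The Gram matrix $d^{-t}\mathrm{Tr}(R_N^\dagger R_{N'})=d^{\dim(N\cap N')-t}$ tends to the identity. The numbers $\mathrm{Tr}(R_N^\dagger\sigma)=\mathrm{Tr}\big((r_N^\dagger)^{\otimes n_0}\rho^{\otimes t}\big)$ are bounded independently of $n$ and $\rho$, and hence so are the $a_N$. It remains to show, for each $N$, that $\mathcal B(R_N)=R_N$ or $\|R_N\|_*=o(d^t)$.

If $r_N$ is singular, then $\|r_N\|_2^2=2^t$ gives $\|r_N\|_1\le\sqrt{2^t(2^t-1)}$. Thus $\|R_N\|_*\le\|R_N\|_1=o(d^t)$.

Otherwise $r_N|v\rangle=|Ov\rangle$ for an invertible binary matrix $O$. This matrix preserves weights modulo $4$, so it is orthogonal, and
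$$r_NX^uZ^vr_N^\dagger=X^{Ou}Z^{Ov}.\tag{3}$$
If $O$ fixes every $e_{2i-1}+e_{2i}$, then $R_N$ commutes with all $W_y\otimes W_y$ on each pair, and $\mathcal B(R_N)=R_N$.

Suppose then, without loss of generality, that $O$ moves $e_1+e_2$. By the weight condition, $O(e_1+e_2)\notin\langle e_1,e_2\rangle$. So at most one nonzero vector of $\langle e_1,e_2\rangle$ stays in that plane under $O$, and both it and its image have weight one. By (3), if a Weyl operator and its conjugate under $R_N$ are both supported on the first pair, then they are supported on fixed single copies $i$ and $j$ respectively, with $i,j\in\{1,2\}$.

For a unit vector $\xi$ on the first pair, with marginals $\xi_1,\xi_2$, let $P=|\xi\rangle\langle\xi|\otimes\mathbb 1$ and $R_\xi=(\langle\xi|\otimes\mathbb 1)R_N(|\xi\rangle\otimes\mathbb 1)$. Expanding $P$ in Weyl operators gives
$$\|R_\xi\|_2^2=\mathrm{Tr}(PR_NPR_N^\dagger)\le d^{t-4}\sum_x|\mathrm{Tr}(\xi_iW_x)|\,|\mathrm{Tr}(\xi_jW_x)|\le d^{t-3}.$$
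The last step uses Cauchy–Schwarz and $\sum_x\mathrm{Tr}(\xi_iW_x)^2\le d$. As $R_\xi$ acts in dimension $d^{t-2}$, we get $\|R_\xi\|_1\le d^{t-5/2}$.

Refine the first POVM into rank-one elements $w_\xi|\xi\rangle\langle\xi|$, so that $\sum w_\xi=d^2$. Whatever the other POVMs are,
$$\sum_o|\mathrm{Tr}(E_oR_N)|\le\sum_\xi w_\xi\|R_\xi\|_1\le d^{t-1/2}.\qquad\square$$

### 5.2 The quadratic gap is necessary

Partial transposition changes each $c(y)$ by at most a sign. By (1), it does not change the Bell distribution. We combine this with the states $\phi\otimes\bar\phi$, which were used in [BBC+] to show that stabilizer fidelity is not multiplicative.

*Proof of Theorem 2(a).* We may assume $\epsilon_1\le1/2$. Choose $D=2^r$ with $1/(2\epsilon_1)<D\le1/\epsilon_1$. By Lemma 9, it suffices to find a state in each case with the same Bell distribution. On $2r$ qubits, the states
$$\rho_1=\frac{\mathbb 1+D|\Phi\rangle\langle\Phi|}{D(D+1)},\qquad\rho_2=\frac{\mathbb 1+\mathrm{SWAP}}{D(D+1)}$$
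are partial transposes of each other. Since $\Phi$ is a stabilizer state, $\mathcal F_S(\rho_1)\ge1/D\ge\epsilon_1$. On the other hand, $\mathcal F_S(\rho_2)\le\|\rho_2\|\le2/D^2<8\epsilon_1^2$.

For pure states use $\phi\otimes\bar\phi$ and $\phi\otimes\phi$. The first has fidelity $1/D$ with $\Phi$. There are at most $2^q$ stabilizer states on $2r$ qubits, for an integer $q=O(r^2)$. For Haar-random $\phi$, the operator $\mathbb E|\phi\rangle\langle\phi|^{\otimes2q}$ has norm $\binom{D+2q-1}{2q}^{-1}\le(2q/D)^{2q}$. Hence
$$\mathbb E\,\mathcal F_S(\phi\otimes\phi)^q\le\sum_S\mathbb E|\langle S|\phi\otimes\phi\rangle|^{2q}\le2^q(2q/D)^{2q}.$$
So some $\phi$ has $\mathcal F_S(\phi\otimes\phi)\le8q^2/D^2=O(\epsilon_1^2\ell^4)$. $\square$

### 5.3 Planted cliques and the number of samples

Let $\mathcal G(m,\theta)$ be the following random graph on $[m]$. Each vertex joins a set $J$ independently with probability $\theta$. All pairs inside $J$ are edges, and every other pair is an edge independently with probability $1/2$.

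**Lemma 10.** *Let $n\ge Cm^2$, with $C$ a large constant. For each $\epsilon\in[0,1]$ there is a random pure $n$-qubit state $\psi_\epsilon$ with $\mathcal F_S(\psi_\epsilon)\ge\epsilon$, and with $\mathcal F_S(\psi_0)\le2^{-\Omega(n)}$. Moreover, one algorithm, independent of $\epsilon$ and running in expected time $\mathrm{poly}(n)$, maps $\mathcal G(m,\epsilon^2)$ to within total variation distance $2^{-\Omega(n)}$ of $m$ Bell samples from a single draw of $\psi_\epsilon$.*

*Proof.* By Lévy's lemma and a union bound, some state $\chi$ has $|\langle\chi|W_y|\chi\rangle|\le2^{-\Omega(n)}$ for all $y\ne0$. Expanding a stabilizer state in Weyl operators shows that $\mathcal F_S(\chi)\le2^{-\Omega(n)}$. We may therefore remove the component of $\chi$ along $|0^n\rangle$ and renormalize, keeping both bounds.

Let $\psi=\sqrt\epsilon\,|0^n\rangle+\sqrt{1-\epsilon}\,\chi$, and let $L$ be the Lagrangian subspace of $Z$-type operators. For $y\ne0$ we have $|c(y)-\epsilon\mathbf 1_L(y)|\le2^{-\Omega(n)}$, because each cross term is an overlap of $\chi$ with a basis state. By (1), all Fourier coefficients of $b_\psi$ are within $2^{-\Omega(n)}$ of those of
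$$b'=\epsilon^2\,\mathrm{Unif}(L)+(1-\epsilon^2)\,\mathrm{Unif}(\mathbb F_2^{2n}).$$

Associate to $x_1,\dots,x_m$ the graph with an edge $ij$ whenever $[x_i,x_j]=0$. Under $b'$, this graph is within $2^{m-n}$ of $\mathcal G(m,\epsilon^2)$. To see this, reveal the samples drawn from $L$ first. A uniform vector then has independent uniform products with the earlier vectors, as long as those are linearly independent.

Any product of signs $(-1)^{[x_i,x_j]}$ is, in each single variable, plus or minus a character. Replacing $b'$ by $b_\psi$ one sample at a time changes its expectation by at most $m2^{-\Omega(n)}$. There are fewer than $2^{m^2}$ such products, so the graph under $b_\psi$ is within $2^{-\Omega(n)}$ of $\mathcal G(m,\epsilon^2)$.

Now let $\psi_\epsilon=U\psi$, with $U$ a uniformly random real Clifford unitary. As $U^{\mathsf T}=U^\dagger$, the operator $U\otimes U$ permutes Bell labels just as conjugation by $U$ permutes Weyl labels. This permutation is a uniformly random linear isometry of $Q$ [NRS]. The samples satisfy $Q(x_i)=0$, and they are linearly independent except with probability $2^{m-n}$. By Witt's theorem, the tuples with these two properties and a given graph form one orbit. So, given independence and the graph, the samples are uniform on that orbit.

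The algorithm samples the orbit one vector at a time. It draws a uniform solution of the linear equations prescribed by the graph, and rejects unless the solution has $Q=0$ and is independent of the earlier vectors. This procedure is invariant under isometries, so its output is uniform. Each trial succeeds with probability close to $1/2$, since all Fourier coefficients of $(-1)^Q$ have modulus $2^{-n}$. $\square$

*Proof of Theorem 2(b).* We may assume that $\epsilon_1$ is below a small constant, since otherwise the claim is that $m\ge1$. By Lemma 9, it suffices to find ensembles in the two cases whose Bell samples are at total variation distance less than $0.2$.

Put $\theta=\epsilon_1^2$ and $\kappa=100\theta m$. In both constructions below, a random set $J$ of indices is planted, each with probability $\theta$. By Markov's inequality, $|J|\le\kappa$ with probability at least $0.99$. Condition on $|J|=k\le\kappa$. It suffices to show that the likelihood ratio then has second moment $1+o(1)$ as $\epsilon_1\to0$. For independent uniform $k$-sets $J,J'$ and $a\ge1$, we will use
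$$\mathbb E\,a^{|J\cap J'|}\le\sum_i\binom ki(a-1)^i(k/m)^i\le(1+100\theta a)^\kappa.\tag{4}$$

*Pure states.* By Lemma 10 with $n$ large, we may compare $\mathcal G(m,\theta)$ with $\mathcal G(m,0)$. The second moment is $\mathbb E\,2^{\binom{|J\cap J'|}2}\le\mathbb E\,2^{\kappa|J\cap J'|}$. If $\kappa\le\ell$, then (4) bounds it by $e^{200\epsilon_1\ell}=1+o(1)$. So $m=\Omega(\ell/\theta)$.

*Mixed states.* Let $K=\theta/\epsilon_2\ge2$, and choose $D=2^r$ with $1/\epsilon_2\le D<2/\epsilon_2$. On $r$ qubits, compare $\mathbb 1/D$ with $\epsilon_1|S\rangle\langle S|+(1-\epsilon_1)\mathbb 1/D$, where $S$ is a uniformly random stabilizer state with Lagrangian subspace $L$. By (1), the Bell distributions are
$$\mathrm{Unif}(\mathbb F_2^{2r})\qquad\text{and}\qquad\theta\,\mathrm{Unif}(A_L)+(1-\theta)\,\mathrm{Unif}(\mathbb F_2^{2r}).$$
The likelihood ratio is $\mathbb E_{L,J}\prod_{i\in J}D\mathbf 1_{A_L}(x_i)$. Let $L'$ be an independent copy of $L$, and put $j=\dim(L\cap L')$. By (4), the second moment is
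$$\mathbb E\,|A_L\cap A_{L'}|^{|J\cap J'|}\le\mathbb E\,(1+100\theta2^j)^\kappa.$$

The space $L$ has at most $4\cdot2^{u(r-u)}$ subspaces of dimension $u$. Each lies in $L'$ with probability $\prod_{i=r-u+1}^r(2^i+1)^{-1}$. Hence $\Pr[j\ge u]\le4\cdot2^{-u^2/2}$.

If $j\le\ell$ then $\theta2^j\le2\epsilon_1$, and for all $j$ we have $1+100\theta2^j\le1+200K\le K^9$. The second moment is therefore at most
$$e^{200\epsilon_1\kappa}+4\cdot2^{-\ell^2/2}K^{9\kappa}.$$
This is $1+o(1)$ if $\kappa\le\ell^2/(36\log K)$. So $m=\Omega(\ell^2/(\theta\log K))$, which together with the pure-state bound gives $m=\Omega(M)$. $\square$

**Corollary 11.** *Assume the planted clique conjecture: for every fixed $\delta>0$, no polynomial-time algorithm distinguishes $\mathcal G(m,0)$ from $\mathcal G(m,\theta)$ with constant advantage when $\theta m\le m^{1/2-\delta}$. Let $\epsilon_2=\epsilon_1^{O(1)}$, and fix $\delta'>0$. Then no $\mathrm{poly}(n,1/\epsilon_1)$-time algorithm tests pure states from $\epsilon_1^{-4+\delta'}$ Bell samples.*

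*Proof.* We may assume $\delta'\le1$. Apply Lemma 10 with $m=\lfloor\epsilon_1^{-4+\delta'}\rfloor$ and $n=\Theta(m^2)$. Then $\mathcal F_S(\psi_0)\le\epsilon_2$ for small $\epsilon_1$, and $\epsilon_1^2m\le m^{1-2/(4-\delta')}$, where the exponent is below $1/2$. $\square$

## A A smaller degree in polynomial time

Here we prove Theorem 3. As in [AD, BvDH], we pass through the Balog–Szemerédi–Gowers theorem, the polynomial Freiman–Ruzsa theorem and an uncertainty bound. The saving comes from applying entropic forms of the first two directly to one weighted distribution.

Let $\psi$ be pure, and put $g=c^2$ and $p=2^{-n}g$. Expanding $g(y)=\mathrm{Tr}(\psi W_y\psi W_y)$ in Weyl operators shows that $p$ is a probability distribution and that
$$g(y)=\mathbb E_{x\sim p}(-1)^{[x,y]}.\tag{5}$$
By (1) and (5), the bias of the Bell difference test is
$$\gamma=\mathbb E_{x,y\sim b}\,g(x+y)=2^{-n}\sum_xg(x)^3=\mathbb E_{x,y\sim p}\,g(x+y).\tag{6}$$

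### A.1 The inverse theorem

Write $d[X;Y]=H(X'+Y')-\frac12H(X)-\frac12H(Y)$, where $X',Y'$ are independent copies of $X,Y$. For a function $\tau$ of distributions, $\tau(X|Z)$ denotes its average over the conditional distributions of $X$ given $Z$. We use two known results about random variables on a binary vector space.

**Fact 12** (Lemma A.2 of [GGMT]). *If $Z=X+Y$, then*
$$\mathbb E_z\,d[(X|Z=z);(Y|Z=z)]\le3I(X:Y)+2H(Z)-H(X)-H(Y).$$

**Fact 13** (Lemma 7 of [L]). *Let $\tau$ be a continuous, translation-invariant real function of distributions. Suppose that*
$$\tau(X+Y)\le\tau(X)+\tfrac12\big(H(X+Y)-H(X)\big),\qquad\tau(X|Z)\le\tau(X)+\tfrac12I(X:Z)$$
*for all independent $X,Y$ and all jointly distributed $X,Z$. Then there is a subspace $V$ such that $2\tau(\mathrm{Unif}(V))\le\tau(X)+\tau(Y)+8d[X;Y]$ for all $X,Y$.*

The next lemma takes the place of the Lovász theta bound in [BvDH].

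**Lemma 14.** *Every subspace $V$ satisfies $2^np(V)^2/|V|\le\mathcal F_S(\psi)$.*

*Proof.* Write $V=T\oplus V'$, where $T=V\cap V^\perp$ and $V'$ is symplectic of dimension $2k$. Up to a Clifford unitary and signs, the $W_y$ with $y\in V'$ are the Weyl operators on $k$ qubits. So $\sum_{y\in V'}\mathrm{Tr}(\rho_jW_y)^2\le2^k(\mathrm{Tr}\rho_j)^2$. By (2), $p(V)\le2^{k-n}|T|\pi(T)$. For any Lagrangian $L\supseteq T$, it follows that
$$2^np(V)^2/|V|\le2^{-n}|T|\pi(T)^2\le p(T)\le p(L)=\pi(L)\le\mathcal F_S(\psi).\qquad\square$$

*Proof that $\mathcal F_S(\psi)\ge\gamma^{13}$.* Following [L], with $p$ in place of the uniform distribution on a set, define
$$\tau(X)=\min_\nu D_{\rm KL}(X\,\|\,p*\nu)+\tfrac12\big(H(X)-n\big),$$
where $\nu$ ranges over distributions on $\mathbb F_2^{2n}$. The minimum is a finite, convex, lower semicontinuous function on a simplex, so it is continuous. It is translation invariant. Adding an independent variable to $X$ does not increase it, by data processing. Conditioning on $Z$ increases it by at most $I(X:Z)$ on average, by keeping $\nu$ fixed. So Fact 13 applies and gives a subspace $V$.

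By (5), $p$ has nonnegative Fourier coefficients, so $p(V+a)\le p(V)$ for all $a$. Hence $D_{\rm KL}(\mathrm{Unif}(V)\|p*\nu)\ge-\log(p*\nu)(V)\ge-\log p(V)$. Lemma 14 now gives
$$\log(1/\mathcal F_S(\psi))\le2\tau(\mathrm{Unif}(V)).\tag{7}$$

Let $(X,Y)$ have distribution $g(x)g(y)g(x+y)/(4^n\gamma)$, which is normalized by (6), and let $Z=X+Y$. The triple $(X,Y,Z)$ is exchangeable. Put
$$h=H(X)-n,\qquad u=-\mathbb E\log g(X),\qquad I=I(X:Y).$$
From $H(X,Y)=3u+2n+\log\gamma$ we obtain
$$\log(1/\gamma)=3u-2h+I.$$
The divergences of $X$ from the distributions $p$ and $g^3/(2^n\gamma)$ are $u-h$ and $h-I$ respectively. Therefore $I\le h\le u$.

Taking $\nu$ concentrated at $0$ gives $\tau(X)\le u-h/2$. So both $\tau(X|Z)$ and $\tau(Y|Z)$ are at most $u-h/2+I/2$. Apply Fact 13 to the conditional distributions given $Z=z$, average over $z$, and use Fact 12:
$$2\tau(\mathrm{Unif}(V))\le2u-h+I+8\cdot3I=13\log(1/\gamma)-(37u-25h-12I)\le13\log(1/\gamma).$$
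Together with (7), this proves the claim. $\square$

### A.2 Proof of Theorem 3

It remains to give the tester. Estimating $\gamma$ from three Bell samples appears in [HLK]. We reuse each sample in many triples, as in the signed triangle count of [BDER]:
$$\bar\gamma=\binom m3^{-1}\sum_{i<j<k}(-1)^{Q(x_i+x_j+x_k)}.$$
This takes time $O(nm^3)$. Since $Q$ vanishes on the support of $b$, equation (1) gives $\mathbb E_{z\sim b}(-1)^{Q(x+y+z)}=g(x+y)$. Thus $\mathbb E\bar\gamma=\gamma$.

Two terms sharing two indices have covariance at most $\mathbb E\,g(x+y)^2\le\gamma$. Two terms sharing one index have covariance at most $\mathbb E_{x\sim b}\,w(x)^2$, where $w(x)=\mathbb E_{y\sim b}\,g(x+y)$ has mean $\gamma$. By (5), (1) and Cauchy–Schwarz,
$$0\le w(x)\le\mathbb E_p\,g\le(\mathbb E_p\,g^2)^{1/2}=\sqrt\gamma.$$
Hence
$$\mathrm{Var}\,\bar\gamma=O\big(\gamma^{3/2}/m+\gamma/m^2+1/m^3\big).$$

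Put $\gamma_0=\epsilon_1^6$ and $m=\lceil C\gamma_0^{-2/3}\rceil=O(\epsilon_1^{-4})$, with $C$ a large constant. By Chebyshev's inequality, $|\bar\gamma-\gamma|<\frac14\max(\gamma,\gamma_0)$ with probability at least $2/3$.

In case (1), some Lagrangian $L$ has $\mathbb E_{x\in L}|c(x)|\ge\epsilon_1$, so $\gamma\ge\mathbb E_{x\in L}\,c(x)^6\ge\gamma_0$. In case (2), $\gamma\le\epsilon_2^{1/13}\le\gamma_0/2$. Comparing $\bar\gamma$ with $3\gamma_0/4$ therefore distinguishes the two cases. $\square$
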